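\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\one}{\mathbf{1}}

\title{Exact Lower Bound on the Expected Convergence Rate\\ for Universal Step Sizes in SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, Nguyen and van Dijk bounded the error of Stochastic Gradient Descent (SGD) from below, over all step sizes, on one family of isotropic quadratics. Their bound is a factor $32$ away from the guarantee for the standard step sizes. We prove a sharp asymptotic lower bound for \emph{every} infinite step size sequence and \emph{every} smooth strongly convex objective that has a Hessian $H$ at its minimizer. If $a$ and $b$ are the logarithmic averages of $t\eta_t$ and $(t\eta_t)^2$, and $\Sigma$ is the gradient covariance at the minimizer, then
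\[
\limsup_{t\to\infty}\ t\,\E\|w_t-w_*\|^2\ \ge\ b\,\Tr[(2aH-I)^{-1}\Sigma].
\]
Under mild regularity, equality is attained for every feasible $(a,b)$. Hence each sequence is matched or beaten by one sequence $a/t$ on all regular objectives at once. With $\kappa$ the condition number, the bound can be $\kappa/8$ times larger than any bound that allows the step sizes to be tuned for each $t$. The worst-case loss relative to iterate averaging is exactly $(\kappa+1)^2/(4\kappa)$. For quadratics we give a version for every finite horizon, which under Gaussian noise also covers step sizes that depend on the whole past.
\end{abstract}

\section{Introduction}

Consider the minimization of an expectation,
\begin{equation}
\min_{w\in\mathbb{R}^d}\ \{F(w)=\E[f(w;\xi)]\},
\end{equation}
where $F$ is $\mu$-strongly convex with minimizer $w_*$. Empirical risk minimization is the case in which $\xi$ is uniform on a finite set. SGD \cite{RM} draws independent samples $\xi_0,\xi_1,\dots$ and computes
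\begin{equation}
w_{t+1}=w_t-\eta_t\nabla f(w_t;\xi_t).
\end{equation}
Following \cite{NND}, we write
\[
Y_t=\E\|w_t-w_*\|^2,\qquad N=2\,\E\|\nabla f(w_*;\xi)\|^2,
\]
and call $Y_t$ the expected convergence rate. The smoothness parameter is $L$, and $\kappa=L/\mu$.

The step sizes $\eta_t\approx 2/(\mu t)$ of \cite{N18,G19} guarantee $Y_t\le(16+o(1))N/(\mu^2t)$. The main theorem of \cite{NND} gives objectives with Hessian $\mu I$ on which all deterministic step sizes have $Y_t\ge(\frac12-o(1))N/(\mu^2t)$.

\vspace{2mm}\noindent
{\bf Problem Statement and Contributions:}
The lower bound of \cite{NND} concerns one family of objectives, and it lets the step sizes be retuned for each $t$. The sequences that it is meant to certify are \emph{universal}: a single infinite sequence has to serve all $t$. We determine what such a sequence can achieve, objective by objective.
\begin{enumerate}
\item We bound $\limsup_t tY_t$ from below in terms of two averages of the step sizes, and show that the bound is attained (Theorem~\ref{thm:main}). The step sizes need not be monotone or bounded, and the objective need not be quadratic. The classical constant of the best sequence $a/t$ is therefore optimal among all sequences.
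\item A universal sequence loses a factor of exactly $(\kappa+1)^2/(4\kappa)$ against iterate averaging in the worst case, and it can lose more than $\kappa/8$ against SGD tuned for each $t$ (Corollary~\ref{cor:price}). For least squares, we raise the $\Omega(\kappa/\log\kappa)$ lower bound of Ge et al.\ \cite{Ge} to the optimal order $\kappa$.
\item For quadratics we prove a bound for every finite horizon, which contains the bound of \cite{NND} as its isotropic case (Theorem~\ref{thm:finite}). Under Gaussian noise it extends to step sizes computed from the whole past, at the cost of a factor that cannot be improved in the isotropic case (Proposition~\ref{prop:sharp}).
\end{enumerate}

\noindent
{\bf Outline:}
Section~\ref{sec:back} gives the assumptions and the known bounds. Section~\ref{sec:frame} defines the quantities that we compare and lists the consequences of our results. Section~\ref{sec:lower} states the theorems, and Section~\ref{sec:concl} concludes. All proofs, and a closer comparison with earlier work, are in the supplementary material.

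\section{Background}\label{sec:back}

\subsection{Assumptions and Upper Bounds}

Throughout, $\E[\nabla f(w;\xi)]=\nabla F(w)$, the point $w_0$ is independent of the samples, and $Y_0<\infty$.

\begin{ass}[$\mu$-strongly convex]\label{a1}
The function $F(w)-\frac{\mu}{2}\|w\|^2$ is convex, where $\mu>0$.
\end{ass}

\begin{ass}[$L$-smooth at the minimizer]\label{a2}
For all $w$,
\[
\E\|\nabla f(w;\xi)-\nabla f(w_*;\xi)\|^2\le L^2\|w-w_*\|^2.
\]
\end{ass}

\begin{ass}[noise]\label{a3}
$0<N<\infty$.
\end{ass}

\begin{ass}[Hessian at the minimizer]\label{a4}
$F$ is twice differentiable at $w_*$, with $H=\nabla^2F(w_*)$.
\end{ass}

Let $\mathcal{F}[\mu,L]$ be the class of problems that satisfy Assumptions~\ref{a1}--\ref{a4}. Assumption~\ref{a2} holds if the components are $L$-smooth. It also follows from expected smoothness \cite{G19}, which bounds its left side by $2L(F(w)-F(w_*))$. Indeed, Jensen's inequality then gives $\|\nabla F\|^2\le2L(F-F(w_*))$, so $\sqrt{F-F(w_*)}$ is $\sqrt{L/2}$-Lipschitz and $F(w)-F(w_*)\le\frac L2\|w-w_*\|^2$. Apart from $N>0$, only Assumption~\ref{a4} is thus added to the classes studied in \cite{NND}.

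Let $\Sigma$ be the covariance of $\nabla f(w_*;\xi)$. Let $\lambda_1<\lambda_2<\cdots$ be the distinct eigenvalues of $H$, which lie in $[\mu,L]$, and let $P_i$ be the orthogonal projections on the eigenspaces. Put
\[
\sigma_i^2=\Tr(P_i\Sigma),\qquad \mathcal{I}=\{i:\sigma_i>0\},\qquad\text{so that}\quad \sum_i\sigma_i^2=N/2 .
\]
We call a problem \emph{regular} if its components are $L$-smooth, $w_0$ and $\nabla f(w_*;\xi)$ have moments of all orders, and $\sigma_1>0$. Finite sums of $L$-smooth functions with $\Sigma\succ0$ and fixed $w_0$ are regular. Our lower bounds do not use regularity.

The sequences of \cite{N18} and \cite{G19} are, for large $t$,
\begin{equation}\label{eq:standard}
\eta_t=\frac{2}{\mu t+4L}\qquad\text{and}\qquad\eta_t=\frac{2t+1}{\mu(t+1)^2}.
\end{equation}
Both are \emph{harmonic}, by which we mean that $t\eta_t$ has a positive finite limit $a$. The asymptotic variance of SGD with harmonic step sizes is classical \cite{Chung,Sacks,Fabian}. Averaging the iterates \cite{Ruppert,PJ} gives, under the conditions of those papers, an asymptotic covariance with trace
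\[
B_F=\Tr(H^{-1}\Sigma H^{-1})=\sum_i\sigma_i^2/\lambda_i^2 .
\]
This is also the local minimax benchmark \cite{DR}.

\subsection{Lower Bounds over All Step Sizes}

The construction of \cite{NND} is
\begin{equation}\label{eq:nnd}
f(w;s,\xi)=\frac s2\|w-\xi\|^2,
\end{equation}
where $\xi$ is Gaussian, $w_0$ is distributed as $\xi$, and $s\in[0,L]$ is an independent variable with mean $\mu$. For a specific law of $s$ and $\mu<L/18$, they obtain\footnote{We use the definition of $W$ from their proof. The closed form given there uses the variance of a uniform law in place of its second moment.}
\begin{equation}\label{eq:nndbound}
Y_t\ge\frac{N}{2\mu}\,\frac{1}{\mu t+2\mu\ln(t+1)+W},\qquad W=\frac{N}{2\mu Y_0}.
\end{equation}
They also state this bound for \emph{extended SGD}, in which $\eta_t$ may use $N$, $Y_t$ and $\nabla F(w_t)$. Access to $\nabla F(w_t)$ makes $\eta_t$ random, and we will see that it changes the constant.

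The closest result on universal sequences is due to Ge et al.\ \cite[Theorem 4]{Ge}. They give a least squares problem on which every sequence of suitably bounded step sizes has excess risk $\Omega(\kappa/\log\kappa)$ times the statistical rate for infinitely many $t$.

\section{Framework for Universal Step Sizes}\label{sec:frame}

A \emph{step size sequence} is a deterministic sequence $\eta_t\ge0$ with infinitely many nonzero terms. It may depend on the problem in any way, and in particular on $N$ and the numbers $Y_t$. We compare
\[
\gamma_t^F=\inf_\eta Y_t(F,\eta)\qquad\text{and}\qquad C_F(\eta)=\limsup_{t\to\infty}\ t\,Y_t(F,\eta).
\]
The first quantity is the one bounded in \cite{NND}. The second is the best constant in a guarantee $Y_t\le(C+o(1))/t$ for one fixed sequence.

For a step size sequence, define the logarithmic averages
\[
a_T=\frac1{\ln T}\sum_{t=1}^{T-1}\eta_t,\qquad b_T=\frac1{\ln T}\sum_{t=1}^{T-1}t\,\eta_t^2 .
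\]
A \emph{profile} of $\eta$ is a limit point $(a,b)\in[0,\infty]^2$ of $(a_T,b_T)$. Every sequence has a profile, and profiles make no reference to $F$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:ab}
a_T^2\le(1+o(1))\,b_T ,
\end{equation}
so $b\ge a^2$. A harmonic sequence has the single profile $(a,a^2)$.

For a problem $F$ and $0<a<\infty$, define
\[
\Psi_F(a)=\sum_{i\in\mathcal{I}}\frac{\sigma_i^2}{2a\lambda_i-1},\qquad\Gamma_F=\min_{a}\ a^2\Psi_F(a),
\]
where $\Psi_F(a)=\infty$ unless all denominators are positive. For $2a\lambda_1>1$ we have $\Psi_F(a)=\Tr[(2aH-I)^{-1}\Sigma]$. We will use the identities
\begin{equation}\label{eq:ident}
\frac{a^2}{2a\lambda-1}=\frac1{4\lambda^2}\Big(2a\lambda+1+\frac1{2a\lambda-1}\Big)=\frac{\lambda^{-2}}{1-(1-\frac{1}{a\lambda})^2}.
\end{equation}
They show that $a^2\Psi_F(a)$ is strictly convex and tends to infinity at both ends of its domain. It therefore has a unique minimizer $a_F$. They also give $\Gamma_F\ge B_F$, while the choice $a=1/\mu$ gives $\Gamma_F\le N/(2\mu^2)$.

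Theorem~\ref{thm:main} below shows that either $C_F(\eta)=\infty$ or every profile satisfies
\begin{equation}\label{eq:main}
C_F(\eta)\ \ge\ b\,\Psi_F(a)\ \ge\ a^2\Psi_F(a)\ \ge\ \Gamma_F .
\end{equation}
Together with the other results of Section~\ref{sec:lower}, this has the following consequences.
\begin{enumerate}
\item \emph{A larger constant on the family of \cite{NND}.} For $H=\mu I$, (\ref{eq:main}) reads
\[
C_F(\eta)\ \ge\ \frac{b}{a^2}\cdot\frac{(a\mu)^2}{2a\mu-1}\cdot\frac{N}{2\mu^2}.
\]
The last factor is the constant in (\ref{eq:nndbound}). The other two are at least $1$. They are the costs of an irregular sequence and of a wrong scale.

\item \emph{The standard sequences.} For (\ref{eq:standard}) and $H=\mu I$, the lower and upper bounds meet at $2N/(3\mu^2)$. This is the largest constant of these sequences in $\mathcal{F}[\mu,L]$ for given $N$, so the factor $32$ is really $4/3$. The remaining $4/3$ pays for forgetting the initial point at the rate $\prod_{j<t}(1-\mu\eta_j)^2=O(t^{-4})$. Any sequence in $[0,\frac1{2L}]$ that tends to zero and has this rate satisfies $a\ge2/\mu$, so it pays at least as much.

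\item \emph{Harmonic sequences dominate all others.} For every $\eta$ there is one number $a$ such that the sequence $a/(t+1)$ has constant at most $C_F(\eta)$ for all regular $F$, whatever $d$, $\mu$ and $L$ are. One takes $a$ from a profile of $\eta$. (If this gives $0$ or $\infty$, then $C_F(\eta)=\infty$ for all $F$.) In particular, $\min_\eta C_F(\eta)=\Gamma_F$ for regular $F$.

\item \emph{The optimal sequence is unique on average.} If $C_F(\eta)=\Gamma_F$, then the only profile is $(a_F,a_F^2)$. This means that
\[
\frac1{\ln T}\sum_{t=1}^{T-1}\frac{(t\eta_t-a_F)^2}{t}\to0 .
\]

\item \emph{No bound on $\gamma_t^F$ can give (\ref{eq:main}).} There are problems on which every sequence has $\limsup_tY_t/\gamma_t^F>\kappa/8$. The near-optimality for all $t$ found in \cite{NND} thus holds for the worst case over the class. Objective by objective, it fails for every sequence and every constant factor.
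\end{enumerate}

\section{Lower Bounds for SGD and Extended SGD}\label{sec:lower}

Our main result is the following theorem.

\begin{thm}\label{thm:main}
Let $F\in\mathcal{F}[\mu,L]$.
\begin{enumerate}
\item[(a)] Let $\eta$ be a step size sequence with $C_F(\eta)<\infty$. Then every profile $(a,b)$ of $\eta$ satisfies $0<a^2\le b<\infty$ and
\[
C_F(\eta)\ge b\,\Psi_F(a).
\]
Moreover, $\liminf_{T\to\infty}\frac1{\ln T}\sum_{t\le T}Y_t\ge\Gamma_F$.
\item[(b)] Let $0<a<\infty$. Suppose that $2a\mu>1$, or that $F$ is regular and $\Psi_F(a)<\infty$. If $t\eta_t\to a$, then $tY_t\to a^2\Psi_F(a)$. For each finite $b\ge a^2$ there is a sequence, depending only on $(a,b)$, whose only profile is $(a,b)$ and for which $tY_t\to b\,\Psi_F(a)$.
\end{enumerate}
\end{thm}

The new part is (a). The harmonic limit in (b) is the mean square form of the classical result, and we prove it so that it is available under our assumptions.

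We next turn to finite horizons and random step sizes. An \emph{extended rule} chooses $\eta_t$ as any function of the problem, of $w_0,\xi_0,\dots,\xi_{t-1}$, and of independent randomness. It may use $\nabla F(w_t)$ and even $w_*$, but not the current sample $\xi_t$. This includes the extended SGD of \cite{NND}.

\begin{thm}\label{thm:finite}
Let $F\in\mathcal{F}[\mu,L]$ be quadratic and let $0\le\eta_t\le\frac1{2L}$. Consider either of the following settings.
\begin{enumerate}
\item[(a)] The step sizes are deterministic, and $\mathrm{Cov}(\nabla f(w;\xi))\succeq\Sigma$ for all $w$. Put
\[
\Gamma=\Gamma_F,\qquad \underline{Y}=\min_{i\in\mathcal{I}}\E\|P_i(w_0-w_*)\|^2 .
\]
\item[(b)] The step sizes follow an extended rule, and $\nabla f(w;\xi)=\nabla F(w)+\nabla f(w_*;\xi)$. The last term is Gaussian with covariance $\sum_i(\sigma_i^2/m_i)P_i$, where $m_i=\mathrm{rank}\,P_i\ge m\ge3$. Put
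\[
\Gamma=\Big(1-\frac2m\Big)\Gamma_F,\qquad \underline{Y}=\min_{i\in\mathcal{I}}\exp\E\ln\|P_i(w_0-w_*)\|^2 .
\]
\end{enumerate}
Then for every $T\ge1$,
\begin{equation}\label{eq:finite}
\sum_{t=0}^{T-1}Y_t\ \ge\ \Gamma\ln\Big(1+\frac{T\,\underline{Y}}{\Gamma}\Big).
\end{equation}
In particular, $\limsup_ttY_t\ge\Gamma$ if $\underline{Y}>0$. In setting (a) with $H=\mu I$ and $Y_0>0$, we also have $Y_t\ge\frac{N}{2\mu}\frac1{\mu t+W}$ for all $t$, with no restriction on the size of $\eta_t$.
\end{thm}

The family (\ref{eq:nnd}) falls under (a), because its gradient covariance is $\Sigma+\mathrm{Var}(s)(w-w_*)(w-w_*)^{\mathrm T}$. The last statement of the theorem therefore gives (\ref{eq:nndbound}) without the logarithm and without the condition $\mu<L/18$.

The next result shows that the factor $1-2/m$ is needed.

\begin{prop}\label{prop:sharp}
Let $d\ge5$. Consider (\ref{eq:nnd}) with $\xi,w_0\sim\mathcal{N}(0,I)$ and any law of $s$ on $[0,L]$ with mean $\mu$. There is a rule $\eta_t\in[0,\frac1{2L}]$, depending on the past only through $\|\nabla F(w_t)\|$, for which
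\[
\sum_{t=0}^{T-1}Y_t\le\Big(1-\frac2d\Big)\frac{N}{2\mu^2}\ln T+O(1).
\]
\end{prop}

For constant $s=\mu$, this matches Theorem~\ref{thm:finite}(b). For the law of $s$ used in \cite{NND}, it shows that (\ref{eq:nndbound}) does not extend to step sizes that use $\nabla F(w_t)$.

Finally, we take the worst case over the class.

\begin{cor}\label{cor:price}
Let $\kappa>1$ and $K=(\kappa+1)^2/(4\kappa)$.
\begin{enumerate}
\item[(a)] If $t\eta_t\to\frac12(\frac1\mu+\frac1L)$, then $\lim_ttY_t\le KB_F$ for every $F\in\mathcal{F}[\mu,L]$.
\item[(b)] For every $d\ge2$ there is a quadratic problem in $\mathcal{F}[\mu,L]$, with convex $L$-smooth components, on which every step size sequence satisfies
\[
\limsup_{t\to\infty}\ tY_t\ge KB_F\qquad\text{and}\qquad\limsup_{t\to\infty}\ Y_t/\gamma_t^F\ge K/2 .
\]
If $d\ge6$, both bounds hold for every extended rule with values in $[0,\frac1{2L}]$, after multiplying the right sides by $1-2/\lfloor d/2\rfloor$.
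\end{enumerate}
\end{cor}

\section{Conclusion}\label{sec:concl}

For a single step size sequence, the best constant in the $1/t$ rate of SGD on a regular problem is $\Gamma_F$. Restarts, cycles and occasional long steps cannot improve on the best harmonic sequence. The resulting worst-case loss against averaging is $(\kappa+1)^2/(4\kappa)$, and in high dimension almost all of it remains for step sizes in $[0,\frac1{2L}]$ that adapt to the past.

The bound for general objectives is asymptotic and needs a Hessian at $w_*$. The finite-horizon bound is for quadratics and concerns the sum of the $Y_t$. By Corollary~\ref{cor:price}, a bound with constant $\Gamma_F$ at each separate $t$ is false in general. Step sizes that depend on the current sample are not covered.

\appendix
\section*{Supplementary Material}

\section{Proofs}

We write
\[
x_t=w_t-w_*,\qquad g_t=\nabla f(w_t;\xi_t),\qquad\zeta_t=\nabla f(w_*;\xi_t),\qquad y_{i,t}=\E\|P_ix_t\|^2,
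\]
and $r(x)=\nabla F(w_*+x)-Hx$. Assumptions~\ref{a2} and~\ref{a4} give
\[
\|\nabla F(w_*+x)\|\le L\|x\|,\qquad\|r(x)\|\le2L\|x\|,\qquad\|r(x)\|=o(\|x\|)\ \text{ as }x\to0 .
\]
For $\delta>0$, let $E_t$ be the event that $\|x_t\|\le\delta$ and $\|x_{t+1}\|\le\delta$.

Suppose that $Y_t\to0$. Then $\Pr(E_t^c)\to0$ and $\E\|g_t-\zeta_t\|^2\le L^2Y_t\to0$. The $\zeta_t$ are identically distributed and square integrable, so for each fixed $\delta$,
\begin{equation}\label{eq:ui}
\E\|P_ig_t\|^2\to\sigma_i^2\qquad\text{and}\qquad\E[\|g_t\|^2\one_{E_t^c}]\to0 .
\end{equation}

We prove Theorem~\ref{thm:main} in a weighted form, which is needed in Appendix~\ref{app:ge}. Fix weights $q_i>0$ and put
\[
Y_t^q=\sum_iq_iy_{i,t},\qquad\Psi^q(a)=\sum_{i\in\mathcal{I}}\frac{q_i\sigma_i^2}{2a\lambda_i-1}.
\]
The theorem holds with $Y_t^q$ and $\Psi^q$ in place of $Y_t$ and $\Psi_F$. The stated version is the case $q_i=1$.

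\subsection{Proof of Theorem~\ref{thm:main}(a)}

The proof follows the logarithm of the error in each eigenspace. Steps 2 and 3 remove the nonlinear terms, and Steps 4 and 5 give the bound.

Let $C=\limsup_ttY_t^q<\infty$. Choose $M>0$ with $Y_t\le M/t$ for all $t\ge1$.

\paragraph{Step 1: the step sizes vanish, but not too fast.}
We have $\eta_tg_t=x_t-x_{t+1}\to0$ in mean square, while $\E\|g_t\|^2\to N/2>0$. Hence $\eta_t\to0$. Expanding the square gives
\[
Y_{t+1}\ge(1-2L\eta_t)Y_t+\eta_t^2\,\E\|g_t\|^2 .
\]
Infinitely many $\eta_t$ are positive, so for all large $t$ we have $Y_t>0$ and $Y_{t+1}\ge e^{-4L\eta_t}Y_t$. Comparing with $Y_T\le M/T$ and using (\ref{eq:ab}), we get
\begin{equation}\label{eq:crude}
\liminf_Ta_T\ge\frac1{4L},\qquad\liminf_Tb_T\ge\frac1{16L^2}.
\end{equation}

\paragraph{Step 2: a recurrence in one eigenspace.}
Fix $i\in\mathcal{I}$, and drop the index from $P_i,\lambda_i,\sigma_i$. Fix $\varepsilon\in(0,\frac12)$. We use the Huber function
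\[
\phi(u)=\|u\|^2-(\|u\|-\delta)_+^2 .
\]
It is convex and continuously differentiable, and it satisfies
\[
0\le\phi(u)\le\|u\|^2,\qquad\|\nabla\phi(u)\|=2\min\{\|u\|,\delta\},\qquad\langle\nabla\phi(u),u\rangle\le2\phi(u).
\]
Choose $\delta$ so small that
\begin{equation}\label{eq:delta}
2\min\{\|x\|,\delta\}\,\|r(x)\|\le\frac{2\lambda\varepsilon}{M}\|x\|^2\qquad\text{for all }x .
\end{equation}
This is possible. For $\|x\|\le\sqrt\delta$ we use $\|r(x)\|=o(\|x\|)$, and for $\|x\|>\sqrt\delta$ the left side is at most $4L\sqrt\delta\,\|x\|^2$.

We have
\[
\phi(Px_{t+1})\ge\phi(Px_t)-\eta_t\langle\nabla\phi(Px_t),Pg_t\rangle+\eta_t^2\|Pg_t\|^2\one_{E_t}.
\]
On $E_t$ this is an identity for the squared norm, and outside $E_t$ it is convexity. Define
\[
v_t=v_{i,t}=\E\,\phi(Px_t)+\frac\varepsilon t,\qquad\text{so that}\quad 0<v_t\le y_{i,t}+\frac\varepsilon t\le\frac{M+1}t .
\]
Since $\E[Pg_t\mid x_t]=\lambda Px_t+Pr(x_t)$, inequality (\ref{eq:delta}) gives
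\[
\E\langle\nabla\phi(Px_t),Pg_t\rangle\le2\lambda\,\E\,\phi(Px_t)+\frac{2\lambda\varepsilon}{M}Y_t\le2\lambda v_t .
\]
By (\ref{eq:ui}), $\E[\|Pg_t\|^2\one_{E_t}]\to\sigma^2$. Hence for all large $t$,
\begin{equation}\label{eq:rec}
v_{t+1}\ge(1-2\lambda\eta_t)v_t+(1-\varepsilon)\sigma^2\eta_t^2-\frac{\varepsilon}{t^2}.
\end{equation}

\paragraph{Step 3: $v_t\ge c/t$ for large $t$, with $c$ independent of $\varepsilon$.}
Let $A=4\lambda^2/\sigma^2$. Choose $c>0$ with
\[
2Ac^2<\min\Big\{\frac c2,\ \frac{\sigma^2}{64L^2}\Big\},
\]
and from now on take $\varepsilon\le Ac^2$. One value of $c$, and all sufficiently small $\varepsilon$, will do for all $i\in\mathcal{I}$. Since $2\lambda\eta_tv_t\le\sigma^2\eta_t^2/4+Av_t^2$, (\ref{eq:rec}) implies
\begin{equation}\label{eq:rec2}
v_{t+1}\ge v_t-Av_t^2-\frac{Ac^2}{t^2}+\frac{\sigma^2\eta_t^2}{4}.
\end{equation}
Suppose that $v_t<c/t$ for all large $t$. Then
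\[
\frac{\sigma^2}4\,t\eta_t^2\le(t+1)v_{t+1}-tv_t+\frac{2Ac^2}{t}.
\]
Summing gives $\limsup_Tb_T\le8Ac^2/\sigma^2<1/(16L^2)$, which contradicts (\ref{eq:crude}).

So $v_t\ge c/t$ for some arbitrarily large $t$. For large $t$ we also have $v_t\le1/(2A)$, and $v-Av^2$ is increasing on $[0,1/(2A)]$. Thus (\ref{eq:rec2}) gives
\[
v_{t+1}\ge\frac ct-\frac{2Ac^2}{t^2}\ge\frac ct-\frac c{2t^2}\ge\frac c{t+1},
\]
and the claim follows by induction.

\paragraph{Step 4: telescoping the logarithm.}
Put $\rho_t=1-2\lambda\eta_t-\varepsilon/(ct)$, which tends to $1$. By (\ref{eq:rec}) and Step 3, there is $t_0$ such that for $t\ge t_0$ we have $\rho_t>0$,
\[
v_{t+1}\ge\rho_tv_t+(1-\varepsilon)\sigma^2\eta_t^2\qquad\text{and}\qquad-\ln\rho_t\le(1+\varepsilon)(1-\rho_t).
\]
We take the same $t_0$ for all $i\in\mathcal{I}$. Dividing by $v_{t+1}$ and using $1-z\le-\ln z$, we obtain
\[
(1-\varepsilon)\frac{\sigma^2\eta_t^2}{v_{t+1}}\le1-\frac{\rho_tv_t}{v_{t+1}}\le\ln v_{t+1}-\ln v_t-\ln\rho_t .
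\]
Now sum over $t$ and use $v_T\le(M+1)/T$. As $T\to\infty$ with $\varepsilon$ fixed,
\begin{equation}\label{eq:key}
\frac{(1-\varepsilon)\sigma_i^2}{\ln T}\sum_{t=t_0}^{T-1}\frac{\eta_t^2}{v_{i,t+1}}\le(1+\varepsilon)\Big(2\lambda_ia_T+\frac\varepsilon c\Big)-1+o(1).
\end{equation}
The left side is at least $\sigma_i^2b_T/(2M+2)-o(1)$. With (\ref{eq:ab}), this shows that $a_T$ and $b_T$ are bounded.

Fix a profile $(a,b)$, and let $T\to\infty$ along a subsequence that realizes it. By (\ref{eq:ab}) and (\ref{eq:crude}), $0<a^2\le b<\infty$. Passing to the limit in (\ref{eq:key}) and then letting $\varepsilon\to0$ gives
\[
2a\lambda_i-1\ge\frac{\sigma_i^2b}{2M+2}>0\qquad(i\in\mathcal{I}).
\]
Hence $\Psi:=\Psi^q(a)$ is finite and positive.

\paragraph{Step 5: combining the eigenspaces.}
Let $\theta_i=\sigma_i^2/(2a\lambda_i-1)$ and $V_t=\sum_{i\in\mathcal{I}}q_iv_{i,t}$. Then $\Psi=\sum_{i\in\mathcal{I}}q_i\theta_i$, and the Cauchy--Schwarz inequality gives
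\[
\frac{\Psi^2}{V_t}\le\sum_{i\in\mathcal{I}}\frac{q_i\theta_i^2}{v_{i,t}}.
\]
Along the subsequence, (\ref{eq:key}) bounds the upper limit of $\frac1{\ln T}\sum_t\eta_t^2/v_{i,t+1}$ by $1/\theta_i+O(\varepsilon)$. Therefore
\begin{equation}\label{eq:key2}
\limsup\ \frac1{\ln T}\sum_{t=t_0}^{T-1}\frac{\eta_t^2}{V_{t+1}}\le\frac1\Psi+O(\varepsilon),
\end{equation}
where the implied constant does not depend on $\varepsilon$.

We have $V_t\le Y_t^q+\frac\varepsilon t\sum_iq_i$, so $V_{t+1}\le(C+\varepsilon+\varepsilon\sum_iq_i)/t$ for large $t$. The left side of (\ref{eq:key2}) is therefore at least $b/(C+\varepsilon+\varepsilon\sum_iq_i)$. Letting $\varepsilon\to0$ proves $C\ge b\Psi$.

For the last claim, we combine (\ref{eq:key2}) with
\[
\Big(\sum_{t=t_0}^{T-1}\eta_t\Big)^2\le\sum_{t=t_0}^{T-1}\frac{\eta_t^2}{V_{t+1}}\cdot\sum_{t=t_0}^{T-1}V_{t+1}
\]
and let $\varepsilon\to0$. This gives $\liminf\frac1{\ln T}\sum_{t\le T}Y_t^q\ge a^2\Psi^q(a)$ along the subsequence. Every subsequence of horizons has a further subsequence that realizes a profile, so the claim follows. \qed

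\subsection{Proof of Theorem~\ref{thm:main}(b)}

We use Chung's lemma \cite{Chung} in the following form. The $o(1)$ terms are absorbed by perturbing $\alpha$ and $\gamma$ in the original statement.

\begin{lem}[Chung]\label{lem:chung}
Let $\alpha>p>0$, $\gamma\ge0$ and $z_t\ge0$. If
\[
z_{t+1}\le\Big(1-\frac{\alpha+o(1)}t\Big)z_t+\frac{\gamma+o(1)}{t^{p+1}},
\]
then $\limsup_tt^pz_t\le\gamma/(\alpha-p)$. If the recurrence is an equality, then $t^pz_t\to\gamma/(\alpha-p)$.
\end{lem}

Let $t\eta_t\to a$. Under either hypothesis, $2a\lambda_1>1$. Strong convexity and $\E\|g_t\|^2\le2L^2Y_t+N$ give
\[
Y_{t+1}\le(1-2\mu\eta_t+2L^2\eta_t^2)Y_t+N\eta_t^2 .
\]
Lemma~\ref{lem:chung} with $p<\min\{1,2a\mu\}$ shows that $Y_t\to0$, so (\ref{eq:ui}) holds. We claim that for every $\delta>0$,
\begin{equation}\label{eq:tail}
\E[\|x_t\|^2\one_{\|x_t\|>2\delta}]=o(1/t).
\end{equation}

\emph{Suppose that $2a\mu>1$.} The function $\psi(x)=(\|x\|-\delta)_+^2$ has a $2$-Lipschitz gradient, and both $\psi$ and $\nabla\psi$ vanish for $\|x\|\le\delta$. Hence
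\[
\psi(x_{t+1})\le\psi(x_t)-\eta_t\langle\nabla\psi(x_t),g_t\rangle+\eta_t^2\|g_t\|^2\one_{E_t^c}.
\]
Strong convexity gives $\langle\nabla\psi(x),\nabla F(w_*+x)\rangle\ge2\mu\psi(x)$. By (\ref{eq:ui}),
\[
\E\,\psi(x_{t+1})\le(1-2\mu\eta_t)\,\E\,\psi(x_t)+o(t^{-2}).
\]
Lemma~\ref{lem:chung} gives $\E\,\psi(x_t)=o(1/t)$. This proves (\ref{eq:tail}), because $\|x\|^2\le4\psi(x)$ when $\|x\|>2\delta$.

\emph{Suppose that $F$ is regular.} Take an integer $k\ge2$ with $ka\mu>2$, and let $z_t=\E\|x_t\|^{2k}$. Taylor's formula gives, with a constant $c_k$,
\[
\|x-h\|^{2k}\le\|x\|^{2k}-2k\|x\|^{2k-2}\langle x,h\rangle+c_k\big(\|x\|^{2k-2}\|h\|^2+\|h\|^{2k}\big).
\]
Since $\|g_t\|\le L\|x_t\|+\|\zeta_t\|$, all $z_t$ are finite. For large $t$ and a constant $D$,
\[
z_{t+1}\le(1-2k\mu\eta_t+D\eta_t^2)z_t+D\eta_t^2\,\E\|x_t\|^{2k-2}+D\eta_t^{2k}.
\]
Young's inequality gives $D\eta_t\|x\|^{2k-2}\le\frac{k\mu}2\|x\|^{2k}+O(\eta_t^k)$. So $z_{t+1}\le(1-k\mu\eta_t)z_t+O(t^{-3})$ for large $t$, and Lemma~\ref{lem:chung} gives $z_t=O(t^{-2})$. This proves (\ref{eq:tail}), whose left side is at most $(2\delta)^{2-2k}z_t$.

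In both cases, (\ref{eq:tail}) implies $\E[\|x_t\|\,\|r(x_t)\|]\le\varepsilon Y_t+o(1/t)$ for every $\varepsilon>0$. By (\ref{eq:ui}),
\begin{equation}\label{eq:modes}
y_{i,t+1}=(1-2\lambda_i\eta_t)y_{i,t}-2\eta_t\,\E\langle P_ix_t,r(x_t)\rangle+(\sigma_i^2+o(1))\eta_t^2 .
\end{equation}
Summing over $i$ gives $Y_{t+1}\le(1-2(\lambda_1-\varepsilon)\eta_t)Y_t+O(t^{-2})$. Choosing $\varepsilon$ with $2a(\lambda_1-\varepsilon)>1$, we get $Y_t=O(1/t)$. The middle term of (\ref{eq:modes}) is therefore $o(t^{-2})$, and Lemma~\ref{lem:chung} yields
\begin{equation}\label{eq:limit}
t\,y_{i,t}\to\frac{a^2\sigma_i^2}{2a\lambda_i-1}\qquad\text{for all }i .
\end{equation}
Hence $tY_t^q\to a^2\Psi^q(a)$.

Finally, let $\ell=b/a^2\ge1$. Put $\eta_t=a/j$ at the times $t=\lceil\ell j\rceil$, $j\ge1$, and $\eta_t=0$ at all other times. Then $a_T\to a$ and $b_T\to\ell a^2=b$. The iterate $w_t$ has the law of SGD after $t/\ell+O(1)$ steps of the harmonic sequence $a/j$. So $tY_t^q\to\ell a^2\Psi^q(a)=b\,\Psi^q(a)$. \qed

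\subsection{Proof of Theorem~\ref{thm:finite}}

In this subsection $i$ ranges over $\mathcal{I}$. Put $\beta=1/a_F$ and $\nu_i=2\lambda_i-\beta>0$. By definition, $\beta$ is an interior minimizer of $\frac1\beta\sum_i\sigma_i^2/(2\lambda_i-\beta)$, and the minimum is $\Gamma_F$. The value and the first order condition give
\[
\sum_i\frac{\sigma_i^2}{\nu_i}=\beta\,\Gamma_F,\qquad\sum_i\frac{\sigma_i^2}{\nu_i^2}=\Gamma_F .
\]
So the weights $p_i=\sigma_i^2/(\Gamma_F\nu_i^2)$ satisfy $\sum_ip_i=1$ and $\sum_ip_i\nu_i=\beta$.

\begin{lem}\label{lem:step}
Let $0\le\eta\le\frac1{2L}$, $y_i>0$ and $\hat y_i=(1-\eta\lambda_i)^2y_i+\eta^2\sigma_i^2$. Then
\[
\sum_ip_i\ln\frac{y_i}{\hat y_i}\le\ln\Big(1+\frac{\sum_iy_i}{\Gamma_F}\Big).
\]
\end{lem}

\begin{proof}
The numbers $1-\eta\nu_i$ and $1-\eta\beta$ are positive, and their mean is $1-\eta\lambda_i$. Hence
\[
\frac{\hat y_i}{y_i}\ge(1-\eta\nu_i)(1-\eta\beta)+\frac{\eta^2\sigma_i^2}{y_i}.
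\]
By the Cauchy--Schwarz inequality,
\[
\frac{\hat y_i}{y_i}\Big(\frac{1-\eta\nu_i}{1-\eta\beta}+\frac{\nu_i^2y_i}{\sigma_i^2}\Big)\ge\big((1-\eta\nu_i)+\eta\nu_i\big)^2=1 .
\]
It follows that
\[
\sum_ip_i\frac{y_i}{\hat y_i}\le\sum_ip_i\frac{1-\eta\nu_i}{1-\eta\beta}+\sum_i\frac{p_i\nu_i^2y_i}{\sigma_i^2}=1+\frac{\sum_iy_i}{\Gamma_F}.
\]
Concavity of the logarithm finishes the proof.
\end{proof}

For random step sizes we need known facts about the noncentral $\chi^2$ law (see \cite{Moser,Stein}). We include the short proof.

\begin{lem}\label{lem:gauss}
Let $Z\sim\mathcal{N}(0,I_m)$, $v\ne0$ and $z\ge0$. Put $h(z)=\E\ln\|v+\sqrt zZ\|^2$. If $m\ge3$, then
\[
h(z)\ge\ln\big(\|v\|^2+(m-2)z\big).
\]
If $m\ge4$, then
\[
\E\|v+\sqrt zZ\|^{-2}\le\|v\|^{-2}\qquad\text{and}\qquad h(z)\le\ln\|v\|^2+(m-2)z/\|v\|^2 .
\]
\end{lem}

\begin{proof}
For $m\ge3$ we have $\Delta\ln\|x\|^2=2(m-2)\|x\|^{-2}$ in the sense of distributions. The heat equation gives $h'(z)=(m-2)\,\E\|v+\sqrt zZ\|^{-2}$ for $z>0$, and $h$ is continuous at $0$. By Jensen's inequality $h'\ge(m-2)e^{-h}$, that is, $(e^h)'\ge m-2$. This proves the first claim. For $m\ge4$ the function $\|x\|^{-2}$ is superharmonic, which gives the second claim. The third follows by integrating $h'$.
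\end{proof}

We may assume $\underline{Y}>0$. In each setting we construct positive numbers $G_t$ with
\begin{equation}\label{eq:G}
G_0\ge\underline{Y},\qquad G_t\le Y_t,\qquad\frac{G_t}{G_{t+1}}\le1+\frac{Y_t}{\Gamma}.
\end{equation}

\emph{Setting (a).} Splitting $x_{t+1}$ into its conditional mean and the noise gives
\[
y_{i,t+1}\ge(1-\eta_t\lambda_i)^2y_{i,t}+\eta_t^2\sigma_i^2 .
\]
Let $G_t=\prod_i(y_{i,t}/p_i)^{p_i}$. The three parts of (\ref{eq:G}) follow, in order, from $p_i\le1$, from the inequality of the arithmetic and geometric means, and from Lemma~\ref{lem:step}.

\emph{Setting (b).} Let $R_{i,t}=\|P_ix_t\|^2$. Let $\E_t$ denote expectation over $\xi_t$ given the past, which determines $x_t$ and $\eta_t$. Lemma~\ref{lem:gauss} in the range of $P_i$, with $z=\eta_t^2\sigma_i^2/m_i$, gives
\[
\E_t\ln R_{i,t+1}\ge\ln\Big((1-\eta_t\lambda_i)^2R_{i,t}+\Big(1-\frac2m\Big)\eta_t^2\sigma_i^2\Big).
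\]
The right side is at least $\ln R_{i,t}-\ln4$, and $Y_{t+1}<\infty$. By induction, every $\ln R_{i,t}$ is integrable.

Multiplying all $\sigma_i^2$ by $1-2/m$ replaces $\Gamma_F$ by $\Gamma$ and leaves $\beta$ and the $p_i$ unchanged. So Lemma~\ref{lem:step}, applied with $y_i=R_{i,t}$, gives
\[
\sum_ip_i\big(\ln R_{i,t}-\E_t\ln R_{i,t+1}\big)\le\ln\big(1+\|x_t\|^2/\Gamma\big).
\]
Let $G_t=\exp\sum_ip_i\,\E\ln(R_{i,t}/p_i)$. Taking expectations and using Jensen's inequality proves the last part of (\ref{eq:G}). The first part follows from $p_i\le1$, and the second from Jensen's inequality.

\emph{Conclusion.} Let $\Pi_T=\prod_{t<T}(1+Y_t/\Gamma)$. By (\ref{eq:G}), $\Pi_T\ge G_0/G_T\ge\underline{Y}/Y_T$. Hence
\[
\Pi_{T+1}=\Pi_T+\frac{\Pi_TY_T}{\Gamma}\ge\Pi_T+\frac{\underline{Y}}{\Gamma}.
\]
Since $\Pi_0=1$, we get $\Pi_T\ge1+T\underline{Y}/\Gamma$. Now (\ref{eq:finite}) follows from $\ln\Pi_T\le\sum_{t<T}Y_t/\Gamma$.

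If $H=\mu I$ in setting (a), then for any step size,
\[
Y_{t+1}\ge\min_{\eta\in\mathbb{R}}\Big\{(1-\eta\mu)^2Y_t+\frac{\eta^2N}2\Big\}=\Big(\frac1{Y_t}+\frac{2\mu^2}N\Big)^{-1}.
\]
This is the classical scalar recursion \cite{Dv,Wu}. Iterating it gives the last statement. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Here $w_*=0$, $N=2d\,\E s^2$ and $w_{t+1}=(1-\eta_ts_t)w_t+\eta_ts_t\xi_t$. Put
\[
\Gamma=\Big(1-\frac2d\Big)\frac N{2\mu^2}=\frac{(d-2)\,\E s^2}{\mu^2},\qquad\tau=\min\Big\{\frac12,\frac{\mu\Gamma}{2L}\Big\}.
\]
Let $R_t=\|w_t\|^2=\|\nabla F(w_t)\|^2/\mu^2$ and $\bar R_t=\min\{R_t,\tau\}$. The rule is
\[
\eta_t=\frac{\bar R_t}{\mu\Gamma}\le\frac1{2L},\qquad\text{for which}\quad\eta_t^2\,\E s^2=\frac{\bar R_t^2}{(d-2)\Gamma}.
\]
Since $\bar R_t(R_t+d)\le R_t(d+\frac12)$ and $d\ge5$,
\begin{equation}\label{eq:R}
\E_tR_{t+1}-R_t=\frac{\bar R_t}{\Gamma}\Big(-2R_t+\frac{\bar R_t(R_t+d)}{d-2}\Big)\le-\frac{\bar R_tR_t}{6\Gamma}.
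\end{equation}
Next we apply Lemma~\ref{lem:gauss} conditionally on $s_t$. We use $\ln(1-z)\le-z$ and $(1-z)^{-2}\le1+6z$ on $[0,\frac12]$. For a constant $D$,
\begin{align}
\E_tR_{t+1}^{-1}&\le(1+6L\eta_t)R_t^{-1}\le R_t^{-1}+D,\label{eq:inv}\\
\E_t\ln R_{t+1}-\ln R_t&\le-\frac{2\bar R_t}\Gamma+(1+6L\eta_t)\frac{\bar R_t}{\Gamma}\le-\frac{R_t}\Gamma+D\bar R_tR_t .\label{eq:log}
\end{align}
The last step uses $R_t-\bar R_t\le\bar R_tR_t/\tau$.

By (\ref{eq:inv}), $\E R_T^{-1}\le\E R_0^{-1}+DT<\infty$. So $\ln R_T$ is integrable, and Jensen's inequality gives $\E\ln R_T\ge-\ln T-O(1)$. By (\ref{eq:R}) and (\ref{eq:log}), the variables $\Phi_t=\ln R_t+6D\Gamma R_t$ satisfy $\E\Phi_{t+1}\le\E\Phi_t-Y_t/\Gamma$. Therefore
\[
\frac1\Gamma\sum_{t<T}Y_t\le\E\Phi_0-\E\ln R_T\le\ln T+O(1),
\]
which is the claim. \qed

\subsection{Proof of Corollary~\ref{cor:price}}

(a) Let $a_\circ=\frac12(\frac1\mu+\frac1L)$. Then $2a_\circ\mu>1$, so Theorem~\ref{thm:main}(b) applies. For $\lambda\in[\mu,L]$ we have $|1-\frac1{a_\circ\lambda}|\le\frac{\kappa-1}{\kappa+1}$. By (\ref{eq:ident}), $a_\circ^2\Psi_F(a_\circ)\le KB_F$.

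(b) After rescaling, $\mu=1$ and $L=\kappa$. Let
\[
f(w;\xi)=\tfrac12\langle w,Hw\rangle+\langle\xi,w\rangle,
\]
where $H$ has eigenvalues $1$ and $\kappa$ with multiplicities $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Let $\xi$ be a centered Gaussian vector with the covariance in Theorem~\ref{thm:finite}(b), where $\sigma_1^2=1$ and $\sigma_2^2=\kappa^3$. Fix $w_0$ with a nonzero component in each eigenspace. Then $B_F=1+\kappa$.

The derivative of $a^2/(2a\lambda-1)$ in $a$ is $2a(a\lambda-1)/(2a\lambda-1)^2$. At $a_\circ$ it equals $-a_\circ\kappa(\kappa-1)$ for $\lambda=1$, and $a_\circ(\kappa-1)/\kappa^2$ for $\lambda=\kappa$. With weights $1$ and $\kappa^3$ these cancel. Hence $a_F=a_\circ$, and (\ref{eq:ident}) gives $\Gamma_F=KB_F$. The bounds on $\limsup_ttY_t$ now follow from Theorems~\ref{thm:main}(a) and~\ref{thm:finite}(b).

It remains to show that $\limsup_tt\gamma_t^F\le2B_F$. We use one phase per eigenvalue, an idea from \cite{Ge,Pan}. For this problem, deterministic step sizes give
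\[
y_{i,t+1}=(1-\eta_t\lambda_i)^2y_{i,t}+\eta_t^2\sigma_i^2 .
\]
First take the $n$ steps $1/(j+2\kappa)$, $j=0,\dots,n-1$. By (\ref{eq:limit}), $ny_{1,n}\to1$ and $ny_{2,n}\to\kappa^3/(2\kappa-1)\le\kappa^2$. Then take the $n$ steps $1/(n+\kappa j)$, $j=1,\dots,n$. In this phase $y_1$ grows by at most
\[
\sum_{j=1}^n\frac1{(n+\kappa j)^2}\le\frac1{(\kappa+1)n}.
\]
The quantity $(n+\kappa j)^2y_{2,n+j}$ grows by exactly $\kappa^3$ at each step, so
\[
ny_{2,2n}=\frac{ny_{2,n}+\kappa^3}{(\kappa+1)^2}\le\frac{\kappa^2}{\kappa+1}+o(1).
\]
Altogether,
\[
nY_{2n}\le1+\frac{1+\kappa^2}{1+\kappa}+o(1)\le B_F+o(1).
\]
For an odd horizon we append a zero step. \qed

\section{Related Work}

\subsection{Comparison with the Lower Bound for Least Squares}\label{app:ge}

Ge et al.\ \cite{Ge} consider $f(w)=\frac12(\langle z,w\rangle-y)^2$ with $\Sigma\preceq\sigma^2H$ and $\E[\|z\|^2zz^{\mathrm T}]\preceq R^2H$, and they put $\kappa=R^2/\mu$ with $\mu=\lambda_1$. These conditions imply Assumption~\ref{a2} with $L=R^2$. Their Theorem 4 gives an instance on which every sequence with $\eta_t\le1/(2R^2)$ satisfies
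\begin{equation}\label{eq:ge}
\limsup_{t\to\infty}\frac{\E F(w_t)-F(w_*)}{\sigma^2d/t}=\Omega\Big(\frac{\kappa}{\log(\kappa+1)}\Big).
\end{equation}

The excess risk is $Y_t^q$ with $q_i=\lambda_i/2$, so the weighted form of Theorem~\ref{thm:main} applies. Let $\kappa>2$ and $d=2$. Take $z=(\pm1,\pm\sqrt{\kappa-1})$ with independent uniform signs, and independent Gaussian label noise of variance $\sigma^2$. Then $R^2=\kappa$, $H=\mathrm{diag}(1,\kappa-1)$ and $\Sigma=\sigma^2H$. A finite value of $\Psi^q(a)$ requires $a>\frac12$. Since $u^2/(2u-1)\ge\max\{1,u/2\}$ for $u>\frac12$,
\[
a^2\Psi^q(a)=\frac{\sigma^2}2\sum_{i=1}^2\frac{(a\lambda_i)^2}{2a\lambda_i-1}\ge\frac{\sigma^2}2\Big(1+\frac{\kappa-1}4\Big)\ge\frac{\sigma^2\kappa}8 .
\]
So the left side of (\ref{eq:ge}) is at least $\kappa/16$ for every step size sequence, with no upper limit on the steps. This order is optimal. By Theorem~\ref{thm:main}(b) with $a=1/\mu$, the left side is at most $\kappa/2$ on every instance of their model with $N>0$.

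\subsection{Discussion of the Oracle in Extended SGD}

The proof in \cite{NND} derives a recurrence for $Y_t$ by taking the full expectation of a conditional identity, with $\eta_t$ treated as a constant. This is valid when $\eta_t$ depends on $N$ and $Y_0,\dots,Y_t$. When $\eta_t$ depends on $\nabla F(w_t)$, it is correlated with $\|w_t-w_*\|^2$ and the recurrence no longer follows. Proposition~\ref{prop:sharp} exploits this correlation. The proof of Theorem~\ref{thm:finite}(b) avoids the difficulty because Lemma~\ref{lem:step} eliminates the step size before the expectation is taken.

\subsection{Other Results on Optimal Step Sizes}

Agarwal et al.\ \cite{Agarwal} bound the worst case over a class of objectives for all first order algorithms, up to constant factors. Under a uniform variance bound, Bai and Zhou \cite{BZ} (strongly convex) and Grimmer and Shen \cite{GS} (convex) give exact worst-case analyses of SGD for a given horizon. Schedules adapted to the spectrum, again for a given horizon, are designed in \cite{Pan,BM,Li}. A lower bound that holds for every schedule at a given horizon is at most $\gamma_t^F$ on its instance $F$. By Corollary~\ref{cor:price}, such bounds cannot yield Theorem~\ref{thm:main}.

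For sequences that do not know the horizon, Kornowski and Shamir \cite{KS} show that a polylogarithmic loss is unavoidable on Lipschitz convex problems. Li et al.\ \cite{Li} prove a loss in the rate for non-increasing horizon-independent schedules in a power-law model of kernel regression. Those results concern rates in other problem classes. The cumulative squared error in Theorem~\ref{thm:finite}, and its logarithmic growth for harmonic steps in one dimension, go back to Lai and Robbins \cite{LR}.

\end{document}
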